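# Optimal convergence exponents of the long-step proximal gradient method with an inexact oracle of degree $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal gradient method for convex composite problems whose first term has a $(\delta,L)$-oracle of degree $q\in[0,2)$ on the whole space. The stepsizes are arbitrary nonnegative numbers fixed in advance. We determine the smallest worst-case error of the $k$-th iterate, in unrestricted dimension, up to a factor $k^{o(1)}$ that is uniform in $\delta$, $L$ and the initial distance $R$. This gives the trade-off between acceleration by long steps and accumulation of oracle errors for every degree. Let $\sigma=\log_2(1+\sqrt2)$. Up to such factors, for $q=0$ a rate $LR^2/k^p$ with $1\le p\le\sigma$ costs an error term $k^{\sigma(p-1)/(\sigma-1)}\delta$. At the rate $LR^2/k^\sigma$, the best error term is $\delta R^q/k^{\sigma(q-1)}$ for $q\le1$ and $\delta R^q/k^{(\sigma+1)q/2-1}$ for $q>1$, so its exponent jumps at $q=1$.

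## 1 Introduction

First-order methods are often applied to functions that satisfy the usual smoothness inequality only approximately, and faster methods tend to suffer more from this. We study this effect for the convex composite problem
$$\min_{x\in\mathbb R^n} f(x):=F(x)+h(x),\tag{1}$$
where $F:\mathbb R^n\to\mathbb R$ is convex and $h$ is proper, closed and convex. We assume that a minimizer $x^*$ exists, with value $f^*$, and that $\|x_0-x^*\|\le R$.

Devolder, Glineur and Nesterov [5] introduced the $(\delta,L)$-oracle, in which the smoothness inequality holds up to an additive error $\delta$. For methods with momentum the trade-off is known: the bound $\mathcal O(LR^2/k^p+k^{p-1}\delta)$ can be reached for every $p\in[1,2]$, and the exponent $p-1$ cannot be lowered [5, 6]. Nabou, Glineur and Necoara [10] replaced $\delta$ by $\delta\|x-y\|^q$. For the inexact proximal gradient method (I-PGM) and its fast version they obtained, respectively,
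$$\mathcal O\Big(\frac{LR^2}{k}+\frac{\delta R^q}{k^{q/2}}\Big)\qquad\text{and}\qquad \mathcal O\Big(\frac{LR^2}{k^2}+\frac{\delta R^q}{k^{3q/2-1}}\Big).\tag{2}$$
In particular, the fast method does not accumulate errors when $q\ge2/3$.

The first bound in (2) uses a constant stepsize. For $\delta=0$, occasional long steps improve the rate to $LR^2/k^\sigma$, where $\sigma=\log_2(1+\sqrt2)\approx1.2716$ is the silver exponent [1, 4, 7, 15]. After a first lower bound by Ma and Chen [9], this exponent was shown to be optimal by Ye and Liu [14], and the rate itself by Jeong and Hong [8]. These results assume exact Lipschitz gradients. Long steps under relative gradient errors were studied numerically in [13]. It is natural to ask what the best rate of I-PGM is for an oracle of degree $q$, and how much error accumulation must be accepted in return for long steps.

In this paper we answer this question for the last iterate, for nonnegative stepsizes fixed in advance, and for an oracle inequality that holds on all of $\mathbb R^n$, with $n$ unrestricted. Up to a factor $k^{o(1)}$, the optimal error for $0\le q\le1$ and $L>0$ is
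$$\Psi_k:=\frac{LR^2}{k^\sigma}+\Big(\frac{LR^2\,(MR)^{2\sigma-2}}{k^\sigma}\Big)^{\frac1{2\sigma-1}}+\frac{MR}{\sqrt k},\qquad M:=(\delta L^{1-q})^{\frac1{2-q}}.\tag{3}$$
For $1<q<2$ it is
$$\Phi_k:=\max_{0\le\lambda\le1}\frac{(LR^2)^{1-\lambda}(\delta R^q)^\lambda}{k^{\gamma(q_\lambda)}},\qquad q_\lambda:=2-\lambda(2-q),\tag{4}$$
where $\gamma$ is given by a one-dimensional extremal problem (Definition 2). This is Theorem 4, from which Corollary 1 reads off the attainable bounds of the form (2).

The upper bounds join short schedules into longer ones, as in [7, 15]. The joining ratios vary from place to place, and we choose them by Blackwell's approachability argument [3]. The lower bounds use a variant of the local hard function of [14]. We run many chains of such functions in parallel and share the oracle error among them by linear programming duality.

## 2 Notations and preliminaries

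The norm is Euclidean, $z_+$ and $z_-$ are the componentwise positive and negative parts of $z$, and $0^0=1$. We write
$$\operatorname{prox}_{\alpha h}(x)=\arg\min_y\Big\{h(y)+\frac1{2\alpha}\|y-x\|^2\Big\},\qquad \chi=\frac2{2-q}.$$
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $q$ and on the auxiliary exponent ($\varepsilon$ or $p$) of the statement at hand.

A convex function $\phi$ is $K$-smooth if its gradient is $K$-Lipschitz. In that case [11],
$$\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\ge\frac1{2K}\|\nabla\phi(x)-\nabla\phi(y)\|^2.\tag{5}$$
As in [10], the weighted arithmetic-geometric mean inequality gives
$$\delta r^q\le\rho r^2+\delta^{\chi}\rho^{-\frac q{2-q}}\qquad(r\ge0,\ \rho>0).\tag{6}$$
We use the following lower bound for smooth functions.

**Theorem A** ([14, Theorem 1.1]). *There is an absolute constant $C$ such that, for all large $k$ and any $k$ nonnegative stepsizes, the worst-case value of $F(x_k)-\min F$ for gradient descent, over all dimensions and all convex $L$-smooth $F$ with $\|x_0-x^*\|\le R$, is at least $\frac12LR^2k^{-\sigma-C\sqrt{\log\log k/\log k}}$.*

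## 3 Inexact first-order oracle of degree $q$ and its exponent

We use the convex oracle of [10], with the inequality required on the whole space rather than on $\operatorname{dom}f$.

**Definition 1.** Let $\delta,L\ge0$ and $q\in[0,2)$. A $(\delta,L)$-oracle of degree $q$ for $F$ answers each query $y$ with some vector $g$ such that
$$0\le F(x)-F(y)-\langle g,x-y\rangle\le\frac L2\|x-y\|^2+\delta\|x-y\|^q\qquad\forall x\in\mathbb R^n.\tag{7}$$

Thus $g$ is a subgradient, and $\delta$ measures the failure of smoothness. The oracle of [5], which also allows inexact values, is treated in Remark 1.

**Example 1** (Intermediate degrees, cf. [10, Example 4]). For $\lambda\in(0,1]$ and $H=(L/2)^{1-\lambda}\delta^\lambda$, we have $Hr^{q_\lambda}\le\frac L2r^2+\delta r^q$. Hence an $(H,0)$-oracle of degree $q_\lambda$ is a $(\delta,L)$-oracle of degree $q$.

**Example 2** (Nonsmooth terms). Let $q\le1$ and let $M$ be as in (3). The number $Mr$ is a weighted geometric mean of $Lr^2$ and $\delta r^q$. Hence
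$$L^\nu M^{1-\nu}r^{1+\nu}\le2\big(\tfrac L2r^2+\delta r^q\big)\qquad\forall\nu\in[0,1].$$
Consequently, (7) holds for the subgradients of any convex $M/4$-Lipschitz function. It also holds for $F_1+F_2$ if $F_1$ has an $(L^\nu M^{1-\nu}/8,0)$-oracle of degree $1+\nu$ and $F_2$ is convex and $M/8$-Lipschitz.

**Definition 2.** Let $\mathcal C=\{(a,b)\in(0,1)^2:a+b+ab=1\}$. For $q\in(1,2]$, put
$$p(q)=\sup\big\{p>0:\ a^{1/p}+b^{(q-1)/p}<1\text{ for some }(a,b)\in\mathcal C\big\},\qquad\gamma(q)=p(q)-1+\frac q2.$$

The set in this definition is the open interval $(0,p(q))$.

**Lemma 1.**

1. *The function $p(\cdot)$ is nondecreasing and locally Lipschitz on $(1,2]$, and $p(2)=\sigma$. Moreover $p(q)\ge1$, with equality exactly for $q\le3/2$.*
2. *We have $p(q)\ge\sigma q/2$, and $p(q)=\sigma q/2+o(2-q)$ as $q\to2$.*

*Proof.* 1. The defining inequality persists when either exponent increases. So $p(q)$ is nondecreasing and $p(q)/(q-1)$ is nonincreasing. This gives the Lipschitz property once we know that $p(2)$ is finite.

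On $\mathcal C$ we have $b=(1-a)/(1+a)=1-2a+\mathcal O(a^2)$. Taking $a$ small shows that $p(q)\ge1$, and that $p(q)>1$ for $q>3/2$. Since $b\ge(1-a)^2$, we have $a+\sqrt b\ge1$, so $p(3/2)=1$.

Next, let $Y=1-X$ and $\varphi(X)=(1+X^\sigma)(1+Y^\sigma)$. Then $\varphi(0)=\varphi(1/2)=2$. The derivative $\varphi'$ has the sign of $Y^{1-\sigma}+Y-X^{1-\sigma}-X$. On $(0,1/2]$ this expression is strictly concave, tends to $-\infty$ at $0$, and vanishes at $1/2$. So $\varphi$ first decreases and then increases, and $\varphi<2$ on $(0,1/2)$. As $(1+a)(1+b)=2$ on $\mathcal C$, we get
$$a^{1/\sigma}+b^{1/\sigma}\ge1\ \text{ on }\mathcal C,\quad\text{with equality exactly at }a=b=\sqrt2-1.\tag{8}$$
Hence $p(2)=\sigma$.

2. For $q\le1.57$ we have $\sigma q/2<1\le p(q)$. For larger $q$, let $m_0=\ln(1+\sqrt2)$. Given $s\in[0,0.6]$, the intermediate value theorem provides $m\in[m_0,1.1]$ with $\sinh m=\cosh(sm)$. Then $(a,b)=(e^{-(1+s)m},e^{-(1-s)m})$ lies in $\mathcal C$.

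Define $x,y$ by $a^x=(1-s)/2$ and $b^y=(1+s)/2$. The ratio $y/x$ does not involve $m$, and it moves continuously from $1$ to $4\ln1.25/\ln5<0.57$. So we can choose $s$ with $y/x=q-1$. Then $p(q)\ge1/x=q/(x+y)$, and it suffices to show that $x+y\le2/\sigma$.

Put $z=s^2\le0.36$. The power series of $(1+s)\ln(1+s)+(1-s)\ln(1-s)$ gives
$$x+y\le\frac{2\ln2-z-z^2/6}{m(1-z)}\le\frac2\sigma\cdot\frac{m_0}m\cdot\frac{1-0.72z-0.12z^2}{1-z}.$$
Along the curve $\sinh m=\cosh d$ with $m\le1.1$, the derivative of $m^2$ with respect to $d^2$ is
$$\frac{m\sinh d}{d\cosh m}\ge\frac m{\cosh m}\ge\frac{m_0}{\sqrt2}>0.623.$$
Hence $m_0/m\le\sqrt{1-0.623z}\le1-0.311z-0.048z^2$. The claim follows because, for $z\le0.36$,
$$(1-0.311z-0.048z^2)(1-0.72z-0.12z^2)\le1-1.031z+0.056z^2+0.072z^3+0.006z^4\le1-z.$$

Finally, let $q\to2$, and now put $x=1/p(q)$ and $y=(q-1)x$. Both equal $1/\sigma+\mathcal O(2-q)$. For exponents near $1/\sigma<1$, the sum $a^x+b^y$ exceeds $1$ in fixed neighbourhoods of the two ends of $\mathcal C$. By compactness there is a pair in a fixed compact part of $\mathcal C$ with $a^x+b^y\le1$. By (8), this pair tends to $(\sqrt2-1,\sqrt2-1)$, and
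$$0\ge a^x+b^y-a^{1/\sigma}-b^{1/\sigma}=-\tfrac{m_0}2\,(x+y-2/\sigma)+o(2-q).$$
Thus $p(q)=q/(x+y)\le\sigma q/2+o(2-q)$. ∎

## 4 Inexact proximal gradient method with long steps

We consider the method of [10] without any upper bound on the stepsizes.

> **Algorithm 1 (I-PGM).** Given $x_0\in\operatorname{dom}h$ and a schedule $\alpha_1,\dots,\alpha_k\ge0$, for $j=1,\dots,k$:
> 1. Obtain the answer $g_{j-1}$ of the oracle at $x_{j-1}$.
> 2. Compute $x_j=\operatorname{prox}_{\alpha_jh}(x_{j-1}-\alpha_jg_{j-1})$, with $x_j=x_{j-1}$ if $\alpha_j=0$.

Its optimal worst-case error is
$$\mathcal E_k=\inf_{\alpha_1,\dots,\alpha_k\ge0}\ \sup\ \big(f(x_k)-f^*\big).$$
The supremum runs over all dimensions, all problems (1) with $\|x_0-x^*\|\le R$, and all $(\delta,L)$-oracles of degree $q$. The schedule may depend on $k,q,\delta,L,R$. Since zero steps are allowed, $\mathcal E_k$ is nonincreasing in $k$.

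### 4.1 Convergence analysis

Let the steps be positive. There is $\xi_j\in\partial h(x_j)$ with
$$d_j:=(x_{j-1}-x_j)/\alpha_j=g_{j-1}+\xi_j.$$
Put $v_j=g_j+\xi_j$. The affine function
$$\ell_j(x)=F(x_{j-1})+\langle g_{j-1},x-x_{j-1}\rangle+h(x_j)+\langle\xi_j,x-x_j\rangle$$
has slope $d_j$ and lies below $f$. For the block of steps $i+1,\dots,l$, with sum $S$, define
$$T=\sum_{j=i+1}^l\alpha_j\Big(\ell_j(x_{j-1})-\frac{\alpha_j}2\|d_j\|^2-f(x_l)\Big).$$
For every $x$ we have
$$\alpha_j\ell_j(x)=\alpha_j\ell_j(x_{j-1})-\tfrac12\alpha_j^2\|d_j\|^2+\tfrac12\|x_j-x\|^2-\tfrac12\|x_{j-1}-x\|^2.$$
Summing over the block gives
$$T+\tfrac12\|x_l-x\|^2-\tfrac12\|x_i-x\|^2\le S\big(f(x)-f(x_l)\big).\tag{9}$$
We say that a schedule with sum $S$ has *noise* $\mathcal N\ge0$ if, on every run and from every starting point,
$$2T\ge S^2\big(\|v_l\|^2-\mathcal N\big).\tag{10}$$

The second part of the next lemma is a composite, inexact form of the joining rules in [7, 15]. It uses convexity only. The third part follows the last-iterate argument of [12].

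**Lemma 2.**

1. *If $0<\alpha\le\tau$ and $2L\tau\le1$, the one-step schedule $(\alpha)$ has noise $C(\delta\tau^{q-1})^\chi$.*
2. *Let $(a,b)\in\mathcal C$. Run a schedule with sum $aS$ and noise $\mathcal N_1$, then the step $abS$, then a schedule with sum $bS$ and noise $\mathcal N_2$. The result has sum $S$ and noise $a^2\mathcal N_1+\mathcal N_2$.*
3. *After $r$ consecutive copies of a schedule with sum $S$ and noise $\mathcal N$, the error is at most $\frac{R^2}{2rS}+\frac{S\mathcal N}2(1+\ln r)$.*

*Proof.* 1. By (6) with $\rho=1/(4\tau)$, the right side of (7) is at most $\|x-y\|^2/(2\tau)+\eta$, where $\eta=\delta^\chi(4\tau)^{q/(2-q)}$. Put
$$\Delta=g_1-g_0,\qquad \mathcal B=F(x_0)-F(x_1)-\langle g_1,x_0-x_1\rangle\ge0.$$
Compare the lower model from $x_1$ with the upper model from $x_0$ at the point $x_0+\tau\Delta$. This gives $\frac\tau2\|\Delta\|^2\le\mathcal B+\eta$. Further, $\ell_1(x_1)-f(x_1)=\mathcal B+\alpha\langle\Delta,d_1\rangle$ and $v_1=d_1+\Delta$. Hence
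$$2T-\alpha^2\|v_1\|^2=2\alpha\mathcal B-\alpha^2\|\Delta\|^2\ge-2\alpha^2\eta/\tau.$$

2. Let the middle step $\mu=abS$ lead from $x_m$ to $x_{m+1}$, let $x_l$ be the last point, and let $T_1,T_2$ belong to the two blocks. Put
$$d=d_{m+1},\qquad D=f(x_m)-f(x_l),\qquad e=f(x_m)-\ell_{m+1}(x_m)\ge0,\qquad Z=\mu e+\tfrac12\mu^2\|d\|^2.$$
Then $T=T_1+T_2+(aS+\mu)D-Z$. Adding (9) for the second block at $x=x_m$ and at $x=x_l$ gives
$$2T_2+\mu\langle d,x_{m+1}-x_l\rangle\le bSD.$$
The inequality $\ell_{m+1}(x_l)\le f(x_l)$ reads $\langle d,x_{m+1}-x_l\rangle\ge D-e-\mu\|d\|^2$. Therefore $(bS-\mu)D\ge2(T_2-Z)$. Since $1+2\frac{a+ab}{b-ab}=b^{-2}$ on $\mathcal C$, we obtain
$$T\ge T_1+b^{-2}(T_2-Z).$$
Convexity of $h$ gives $e\le\mu\langle\xi_m-\xi_{m+1},d\rangle=\mu\langle v_m-d,d\rangle$, so $2Z\le\mu^2\|v_m\|^2$. Now insert (10) for both blocks. The terms in $\|v_m\|^2$ cancel, and the claim follows.

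3. Let $T_j$ belong to the last $j$ copies. By (9), applied at their starting point, $f$ decreases over the last $j-1$ copies by at least $T_{j-1}/((j-1)S)$. Hence
$$T_j\ge-\tfrac12S^2\mathcal N+\tfrac j{j-1}T_{j-1},$$
and so $T_r/r\ge-\frac12S^2\mathcal N(1+\ln r)$. Apply (9) to the whole run with $x=x^*$. ∎

Consider a finite binary tree with a pair $(a,b)\in\mathcal C$ at each inner node. Give the root the label $(A,B)=(1,1)$, and give the left and right children of a node $u$ the labels $(aA_u,B_u)$ and $(A_u,bB_u)$. For $S>0$, assign the step $SA_uB_u$ to each leaf and the step $abSA_uB_u$ to each inner node, and read the steps from left to right. By Lemma 2, this schedule has sum $S$ and noise
$$\mathcal N=\sum_{\text{leaves }u}A_u^2\,\mathcal N_u,\tag{11}$$
where $\mathcal N_u$ is the noise of the step at the leaf $u$.

The constant $L$ requires $A_uB_u$ to be small, while $\delta$ requires $A_uB_u^{q-1}$ to be small. The next lemma controls both quantities on every branch.

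**Lemma 3.** *Let $q\in(1,2)$, $\varepsilon\in(0,1)$ and $p_0,p_1\in[0,2]$, with*
$$(1-\lambda)p_0+\lambda p_1\le p(q_\lambda)\qquad\forall\lambda\in[0,1].\tag{12}$$
*There is an infinite binary tree, labelled as above, with weights $\pi_u$ such that the root has weight $1$ and the weight of each node is the sum of those of its children. All numbers $a$, $b$ and $\pi_{\rm child}/\pi_{\rm parent}$ are at least $c$, and every node satisfies*
$$A_uB_u\le C\pi_u^{p_0-\varepsilon},\qquad A_uB_u^{q-1}\le C\pi_u^{p_1-\varepsilon}.$$

*Proof.* By Definition 2, for each $\lambda$ there are $(a,b)\in\mathcal C$ and $w\in(0,1)$ with
$$a<w^{p(q_\lambda)-\varepsilon/2},\qquad b^{q_\lambda-1}<(1-w)^{p(q_\lambda)-\varepsilon/2}.$$
These conditions are open in $\lambda$, so finitely many triples $(a,b,w)$ serve all of $[0,1]$. At a node $u$, put
$$z=\Big(\ln\frac{A_uB_u}{\pi_u^{p_0-\varepsilon}},\ \ln\frac{A_uB_u^{q-1}}{\pi_u^{p_1-\varepsilon}}\Big).$$
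Choose $\lambda$ so that $z_+$ is a multiple of $(1-\lambda,\lambda)$. Split $u$ with a triple that serves this $\lambda$, giving the children the weights $w\pi_u$ and $(1-w)\pi_u$.

Let $\zeta$ be the change of $z$ on passing to a child. Then $\|\zeta\|\le C$. By (12), the number $\langle(1-\lambda,\lambda),\zeta\rangle$ is at most $\frac\varepsilon2\ln w$ for the left child and at most $\frac\varepsilon2\ln(1-w)$ for the right child. Both bounds are at most $-c$. Thus
$$\|(z+\zeta)_+\|^2\le\|z_++\zeta\|^2\le\|z_+\|^2-2c\|z_+\|+C^2.$$
Since $z=0$ at the root, $\|z_+\|\le C^2/(2c)+C$ at every node. ∎

**Theorem 1.** *For $q\in(1,2)$, $\varepsilon>0$ and $k\ge2$, we have $\mathcal E_k\le Ck^\varepsilon\Phi_k$.*

*Proof.* We may assume that $\varepsilon<1$ and $\Phi_k>0$. Let $p_0,p_1$ be the smallest nonnegative numbers with
$$LR^2k^{-p_0}\le\Phi_k,\qquad\delta R^qk^{1-q/2-p_1}\le\Phi_k.$$
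Taking $\lambda=0$ and $\lambda=1$ in (4) shows that $p_0\le\sigma$ and $p_1\le p(q)$. If both numbers are positive, both inequalities are equalities, and (4) gives (12). If one of them is zero, (12) follows from Lemma 1.

Cut the tree of Lemma 3 at the first nodes with $\pi_u\le2/(ck)$. Each leaf has weight between $1/k$ and $C/k$, and the schedule has at most $k$ steps. Take $S=c'R^2/(k^\varepsilon\Phi_k)$. For a small constant $c'$, every leaf satisfies $2LSA_uB_u\le1$. By Lemma 2 with $\tau=SA_uB_u$ and by (11),
$$S^2\mathcal N\le C\sum_{\text{leaves }u}\big(\delta SA_uB_u^{q-1}\big)^\chi\le C\big(\delta Sk^{1-q/2+\varepsilon-p_1}\big)^\chi\le CR^2.$$
The third part of Lemma 2, with $r=1$, bounds the error by $CR^2/S$. ∎

For $q\le1$, shortening a step no longer reduces the noise given by Lemma 2. We therefore cut the tree by a different rule.

**Theorem 2.** *For $q\in[0,1]$, $L>0$, $\varepsilon>0$ and $1\le m\le k$,*
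$$\mathcal E_k\le Ck^\varepsilon\Big(\frac{LR^2}{k\,m^{\sigma-1}}+m^\sigma\frac{M^2}L\Big).\tag{13}$$
*Moreover, $\mathcal E_k\le Ck^\varepsilon\Psi_k$.*

*Proof.* Let $\varepsilon\le1/8$. By Lemma 1, we can apply Lemma 3 with degree $1+\varepsilon$, $p_0=\sigma$ and $p_1=\sigma(1+\varepsilon)/2$. For $P\ge1$, cut the tree at the first nodes with $A_uB_u\le1/P$, and take $S=P/(2L)$.

At a leaf we have $c/P\le A_uB_u\le C\pi_u^{\sigma-\varepsilon}$. The weights of the leaves sum to one, so there are at most $C_1P^{1/(\sigma-\varepsilon)}$ steps, for a constant $C_1\ge1$. Also $B_u\ge c/P$ and $p_1-\varepsilon\ge1/2$, whence $A_u^2\le CP^{2\varepsilon}\pi_u$. By Lemma 2 with $\tau=1/(2L)$, every leaf has noise $CM^2$. So (11) gives $\mathcal N\le CM^2P^{2\varepsilon}$.

Choose $P=\max\{1,(m/C_1)^{\sigma-\varepsilon}\}$. The schedule then has at most $m$ steps. Repeating it $\lfloor k/m\rfloor$ times and applying Lemma 2 gives (13), after renaming $\varepsilon$.

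The two terms in (13) are equal when $m^{2\sigma-1}=L^2R^2/(M^2k)$, and their common value is the middle term of (3). If this $m$ exceeds $k$, or if $M=0$, take $m=k$. If it is below $1$, use $k$ equal steps $R/(2M\sqrt k)\le1/(2L)$, for which Lemma 2 gives the error $CMR(1+\ln k)/\sqrt k$. ∎

**Remark 1.** For $q=0$, the bound (13) also holds for the oracle of [5] on $\mathbb R^n$. There, $F(y)$ in (7) is replaced by a value $F_\delta(y)\in[F(y)-\delta,F(y)]$. Use this value in $\ell_j$, so that (9) is unchanged. All steps in the schedule for (13) are at least some $\underline\alpha\ge c/L$. Replace $\|v_l\|^2$ in (10) by $\|v_l\|^2+2\delta/\underline\alpha$.

The second part of Lemma 2 remains valid, since $e$ grows by at most $\delta$. In the first part, $F_\delta(x_0)$ replaces $F(x_0)$ in $\mathcal B$, and comparing the models at $x_0+\alpha\Delta$ gives $\mathcal B\ge\frac\alpha2\|\Delta\|^2-2\delta$. So a leaf has noise $6\delta/\underline\alpha\le CM^2$, as before.

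### 4.2 Lower complexity bounds

In this section $h=0$, and $q\in(1,2)$ and $p>p(q)$ are fixed. After deleting zero steps, the schedule is $\alpha_1,\dots,\alpha_N>0$ with $0\le N\le k$. For $0\le i<j\le N+1$, put $s(i,j)=\sum_{i<t<j}\alpha_t$.

We first fix some constants. Choose $\nu\in(q-1,1)$ with $\bar p:=p(1+\nu)<p$, and put $\Gamma=2-2^{1-p/\bar p}>1$. Then
$$X^{p/\nu}+Y^p+\Gamma X^{p/\nu}Y^p\le1\qquad\text{if }X,Y\ge0,\ X+Y\le1.\tag{14}$$
Indeed, $a=Y^{\bar p}$ and $b=X^{\bar p/\nu}$ satisfy $a+b+ab\le1$, since otherwise scaling them down to $\mathcal C$ would contradict Definition 2. The smaller of the two is at most $1/2$, so raising it to the power $p/\bar p$ lowers it by at least $(\Gamma-1)ab$. This proves (14).

Next, choose $\kappa\in(0,1)$, an integer $J\ge1$ and $\Lambda$ with
$$(1+\kappa)^2(\Gamma^{-1}+\kappa)\le1,\qquad\sum_{l\ge J}2^{-l(\nu+1-q)/p}\le\frac\kappa4,\qquad\Lambda=2^{J+2}.$$
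A *link* is a triple $(i,j,\tau)$ with $0\le i<j\le N$ and
$$(1+\kappa)\,s(i,j)\le\tau,\qquad\Lambda^{-1}\le\alpha_j/\tau\le\Lambda.$$
Lemmas 4 and 5 show that every schedule has many useful links. Lemmas 6 and 7 turn links into hard functions.

**Lemma 4.** *Let $X_0,\dots,X_m,Y_1,\dots,Y_{m+1}>0$. Suppose that every subsequence $0=i_0<\dots<i_r=m+1$ satisfies $\sum_lX_{i_{l-1}}Y_{i_l}\le X_0Y_{m+1}$. Then*
$$\sum_{j=0}^mX_j^{p/\nu}Y_{j+1}^p+\Gamma\sum_{j=1}^mX_j^{p/\nu}Y_j^p\le X_0^{p/\nu}Y_{m+1}^p.$$

*Proof.* We use induction on $m$. The case $m=0$ is trivial, and the case $m=1$ is (14) with $X=X_1/X_0$ and $Y=Y_1/Y_2$.

For $m\ge2$, replace $(X_1,Y_2)$ by $(e^tX_1,e^{-t}Y_2)$. All sums in the statement are convex in $t$. The hypothesis holds on an interval containing $0$, which is compact because of the subsequences $(0,1,m+1)$ and $(0,2,m+1)$. By convexity, it suffices to prove the conclusion at its endpoints.

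At an endpoint, equality holds for some subsequence whose sum depends on $t$. This is neither the full sequence nor $(0,m+1)$. The subsequence satisfies the hypothesis. So does the stretch between any two of its consecutive members, since otherwise a refinement would have a sum above $X_0Y_{m+1}$. Each of these sequences has fewer than $m$ interior points. Apply the induction hypothesis to the stretches and then to the subsequence. ∎

Given $V_0,\dots,V_N>0$, call $\lfloor\log_2V_t\rfloor$ the *level* of $t$. Call $t$ *ordinary* if some earlier index has at least the same level. Put
$$m_t=(\alpha_tV_t^{q-2})^{1/p},\qquad\Omega=\max_l\sum_{t\text{ ordinary of level }l}m_t.$$

**Lemma 5.** *There are links $(i,j,\tau)$ with disjoint intervals $[i,j)$ such that each satisfies $\alpha_jV_i\ge(1+\kappa)\tau V_j$, and the sum of their $m_j$ is at least $c\,\Omega$.*

*Proof.* Assume $\Omega>0$. After multiplying all $V_t$ by a power of two, the maximum defining $\Omega$ is attained at level $0$. Call $t$ *low* if $V_t<2^{-J}$, *high* if $V_t\ge2$, and *middle* otherwise. Put
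$$X_t=\min\{V_t,2\}^{\nu/p},\qquad Y_t=(\alpha_t/V_t)^{1/p}.$$
If $t\ge1$ is not high, then $X_t^{p/\nu}Y_t^p=\alpha_t$ and $X_tY_t=m_tV_t^{(\nu+1-q)/p}$.

Consider pairs $i<j$ such that $i$ is not low, $j$ is middle, and no high index lies between them. Give such a pair the weight $X_iY_j$. Take a family of such pairs with disjoint intervals $[i,j)$ and largest total weight. This weight is at least $\Omega/2$, because we can pair each ordinary $j$ of level $0$ with the last earlier index of level at least $0$.

For a pair in the family, put
$$\hat s=X_i^{p/\nu}Y_j^p=\min\{V_i,2\}\,\alpha_j/V_j.$$
By maximality, Lemma 4 applies to $i$, $j$ and the middle indices between them. So the middle steps between $i$ and $j$ sum to at most $\hat s/\Gamma$.

Low indices inside a pair are ordinary. By the choice of $J$, the sum of $X_tY_t$ over all of them is at most $\kappa\Omega/4$. Discard each pair whose own low indices contribute more than $\kappa X_iY_j$ to this sum. This removes weight at most $\Omega/4$. For a remaining pair, since $X_t\le X_i$ and $p>1$,
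$$\sum_{i<t<j,\ t\text{ low}}\alpha_t\le X_i^{p/\nu-p}\,(\kappa X_iY_j)^p\le\kappa\hat s.$$
Thus $s(i,j)\le\hat s/(1+\kappa)^2$, and $\tau=\hat s/(1+\kappa)$ gives a link with the required property. Finally, $X_iY_j\le2^{J+1}m_j$. ∎

Put $\beta=\kappa/8$. The next lemma adapts the construction of Ye and Liu [14], who place the gradients on a circular arc and build the trajectory backwards. We need a version that becomes completely inactive after use.

**Lemma 6.** *There is a constant $K\ge1$ with the following property. For each link $(i,j,\tau)$ there is a convex $\phi:\mathbb R^2\to[0,\infty)$ that is $K/\tau$-smooth and $K/\tau$-Lipschitz. The gradient iterates $(z_t,w_t)$ of $\phi$ with steps $\alpha_{i+1},\dots,\alpha_j$, started at $(z_i,w_i)=(1,0)$, satisfy:*

1. *$\alpha_j/\tau\le w_j\le K$;*
2. *$z_t\ge\beta$ for $i\le t\le j$, and $0\le w_t\le\beta w_j$ for $i\le t<j$;*
3. *$\phi(z,0)=0$ for $z\le\beta$, and $\phi(z_j,w)=0$ for $w\ge\beta w_j$.*

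*Proof.* By rescaling the steps and $\phi$, assume $\tau=1+\kappa$. Then $s(i,j)\le1$ and $\Lambda^{-1}\le\alpha_j\le2\Lambda$. Put $\eta=\beta/(4\Lambda)$ and $o=(\beta,0)$. Choose $\rho\in(0,\beta/\Lambda]$ with $3\rho^\beta\le(\beta\eta)^{1+\beta}$, and define
$$\mathcal K=\big\{g:\|g-o\|\le1,\ g^{(2)}\le0,\ g^{(1)}\ge\eta|g^{(2)}|\big\},\qquad\psi(y)=\max_{g\in\mathcal K}\Big\{\langle g,y\rangle-\frac\rho2\|g\|^2\Big\}.$$
The function $\psi$ is convex, nonnegative, $1/\rho$-smooth and $(1+\beta)$-Lipschitz. It vanishes when $y^{(1)}\le0$ and $y^{(2)}\ge\eta y^{(1)}$. The optimality condition for the maximum gives
$$\nabla\psi(\rho o+u)=o+\frac u{\|u\|}\qquad\text{if }\|u\|\ge\rho,\ \ u^{(2)}<0,\ \ \frac{u^{(1)}}{\|u\|}\ge\eta-\beta.\tag{15}$$

Let $u_{j-1}$ have norm $\rho$, first coordinate $\rho(\eta-\beta)$ and negative second coordinate. For $t=j-1,\dots,i+1$, put
$$u'=u_t+\alpha_to,\qquad u_{t-1}=(1+\alpha_t/\|u'\|)\,u'.$$
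This recursion preserves the three conditions in (15), and $u_t=u_{t-1}-\alpha_t(o+u_{t-1}/\|u_{t-1}\|)$. So the points $\rho o+u_t$ are gradient iterates of $\psi$.

We next bound $r=|u_i^{(2)}|$. For $P(u)=\|u\|+u^{(1)}$ we have $\partial_1\ln P=1/\|u\|$. Hence
$$\ln\frac{P(u')}{P(u_t)}\ge\int_0^{\beta\alpha_t}\frac{dx}{\|u'\|+x}\ge\beta\ln\Big(1+\frac{\alpha_t}{\|u'\|}\Big).$$
Therefore $|u_t^{(2)}|^{1+\beta}/P(u_t)$ does not increase as $t$ decreases. At $t=j-1$ it is at most $\rho^\beta/(1-\beta)$, and $P(u_i)\le2(\rho+1+\beta)$. So $r^{1+\beta}\le3\rho^\beta$, which gives $r\le\beta\eta$.

Consider $\tilde\phi(z,w)=\psi(z-4\beta,w-r)$ and the translated iterates $(\tilde z_t,\tilde w_t)$. They start at $(D,0)$ with $4\beta\le D\le1+6\beta$. The first coordinate decreases, and the second increases and is at most $r$ before time $j$. The last step gives
$$\tilde z_j=4\beta-(\alpha_j-\rho)\eta\in[2\beta,4\beta],\qquad(1-\beta)\alpha_j\le\tilde w_j\le r+\alpha_j.$$
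In particular $r\le\beta\tilde w_j$. Moreover, $\tilde\phi(z,0)=0$ for $z\le2\beta$, and $\tilde\phi(\tilde z_j,w)=0$ for $w\ge r$. Since $D\le2$ and $(1-\beta)/(1+6\beta)\ge1/\tau$, the function $\phi=D^{-2}\tilde\phi(D\,\cdot)$ has all the stated properties. ∎

Fix one such function for each link. For $0\le i\le N$ and positive $\tau\ge s(i,N+1)$, we also use the *terminal function*
$$\phi(z)=\max_{0\le g\le1/(4\tau)}\Big\{g(z-\beta)-\frac\tau2g^2\Big\}.$$
It is nonnegative, $1/\tau$-smooth and $1/\tau$-Lipschitz, and it vanishes for $z\le\beta$. Its iterates from $z_i=1$ stay at or above $3/4$, and $\phi(z_N)\ge1/(8\tau)$.

A *chain* consists of an amplitude $D_0>0$, times $t_0<\dots<t_r$ with $r\ge0$, links $(t_l,t_{l+1},\tau_l)$ for $l<r$, and a terminal function at $t_r$ with parameter $\tau_r$. Let $\phi_0,\dots,\phi_r$ be the corresponding functions. Let $D_{l+1}$ be $D_l$ times the number $w_j$ of the $l$-th link, and put $t_{r+1}=N+1$. On its own coordinates $z^0,\dots,z^r$, the chain defines the sum of the *pieces*
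$$D_l^2\,\phi_l(z^l/D_l,\,z^{l+1}/D_l)\quad(l<r),\qquad D_r^2\,\phi_r(z^r/D_r).$$

Suppose the coordinates vanish before time $t_0$ and equal $(D_0,0,\dots,0)$ at time $t_0$. A nonnegative differentiable function has zero gradient wherever it vanishes. So Lemma 6 and induction on $t$ show that piece $l$ has nonzero gradient only at the times $t_l\le t<t_{l+1}$, during which its coordinates follow the scaled trajectory above. All coordinates remain nonnegative.

For $t_l\le t<t_{l+1}$, the *load* of the chain at time $t$ is $D_l^2\tau_l^{-\chi}$. Before $t_0$ the load is zero. The *payoff* of the chain is $D_r^2/(8\tau_r)$.

Given $G\ge0$, call a finite family of chains *feasible* if it meets the following budgets:

- the total load at each time is at most $1$;
- the sum of $D_0^2$ over the chains with $t_0=0$ is at most $R^2$;
- for each $t\ge1$, the sum of $D_0^2$ over the chains with $t_0=t$ is at most $G^2\alpha_t^2$.

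**Lemma 7.** *There is a constant $H_0$ with the following property. For each feasible family there is a convex function $F=F_1+F_2$, minimized at $0$, such that $F_1$ has an $(H_0,0)$-oracle of degree $q$ and $F_2$ is convex and $G$-Lipschitz. For some $x_0$ with $\|x_0\|\le R$ and some choice of subgradients, $F(x_N)-F(0)$ is at least the total payoff.*

*Proof.* Let $Q$ be the sum of all pieces, and let $x_0,\dots,x_N\ge0$ be the points described above. Put $F_2(x)=G\|x_-\|$. Consider the vector with entry $-D_0/\alpha_t$ in the first coordinate of each chain that starts at $t\ge1$, and zeros elsewhere. It is a subgradient of $F_2$ at $x_{t-1}$. Adding it to $\nabla Q(x_{t-1})$ produces the step from $x_{t-1}$ to $x_t$. It remains to find $F_1$ with the same values and gradients as $Q$ on $\mathcal Y=\{0,x_0,\dots,x_N\}$.

For $y,y'\in\mathcal Y$, let $\Delta_e$ be the difference of the gradients of a piece $e$ at these points. Each coordinate occurs in at most two pieces, and all gradients vanish at $0$. Together with the load budget, this gives
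$$\|\nabla Q(y)-\nabla Q(y')\|^2\le2\sum_e\|\Delta_e\|^2,\qquad\sum_e\tau_e^{2-\chi}\|\Delta_e\|^2\le4K^2.$$
With $q'=q/(q-1)$, Hölder's inequality gives
$$\sum_e\|\Delta_e\|^2\le\Big(\sum_e\tau_e\|\Delta_e\|^2\Big)^{2/q'}\Big(\sum_e\tau_e^{2-\chi}\|\Delta_e\|^2\Big)^{1-2/q'}.$$
Applying (5) to each piece, we conclude that
$$Q(y)-Q(y')-\langle\nabla Q(y'),y-y'\rangle\ge c\,\|\nabla Q(y)-\nabla Q(y')\|^{q'}.\tag{16}$$

We now use the convex envelope construction of [2]; see also [16]. Let $F_1$ be the convex envelope of
$$U(x)=\min_{y\in\mathcal Y}\Big\{Q(y)+\langle\nabla Q(y),x-y\rangle+\frac{H_0}2\|x-y\|^q\Big\}.$$
For a large constant $H_0$, (16) and Young's inequality show that the tangent planes of $Q$ at the points of $\mathcal Y$ lie below $U$. Hence $F_1(y)=Q(y)$ and $\nabla Q(y)\in\partial F_1(y)$ on $\mathcal Y$. In particular $F_1\ge0=F_1(0)$.

Since $\|x+z\|^q+\|x-z\|^q\le2\|x\|^q+2\|z\|^q$, we have
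$$U(x+z)+U(x-z)\le2U(x)+H_0\|z\|^q.$$
This inequality passes to $F_1$ by translating convex combinations. Thus, for $g\in\partial F_1(x)$,
$$F_1(x+z)-F_1(x)-\langle g,z\rangle\le F_1(x+z)+F_1(x-z)-2F_1(x)\le H_0\|z\|^q.\qquad∎$$

**Theorem 3.** *Let $q\in(1,2)$, $p>p(q)$, $\bar\gamma=p-1+q/2$, $H,R>0$ and $0\le GR\le HR^q$. For every schedule of $k\ge1$ nonnegative steps there is a problem with $h=0$, $\|x_0-x^*\|\le R$ and $F=F_1+F_2$, where $F_1$ has an $(H,0)$-oracle of degree $q$ and $F_2$ is convex and $G$-Lipschitz, on which some choice of subgradients gives*
$$F(x_k)-F(x^*)\ge c\,\max\Big\{\frac{HR^q}{k^{\bar\gamma}},\ \Big(\frac{HR^q(GR)^{2p-2}}{k^{\bar\gamma}}\Big)^{\frac1{2p-1}}\Big\}.$$

*Proof.* Multiplying $F$ by a constant and dividing the steps by it, we may assume $H=H_0$. Let $E>0$ be the supremum of the total payoffs of feasible families. By Lemma 7 it suffices to bound $E$ from below, and we may assume $E<\infty$. If $G=0$, we allow only chains with $t_0=0$ and omit the budgets involving $G$.

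*Step 1: duality.* As a function of the vector of budgets, the supremum is nonnegative, nondecreasing, positively homogeneous and superadditive. It is therefore finite and concave, and it has a supergradient at our positive budget vector. This gives numbers $y_t,\omega_t\ge0$ with
$$\sum_ty_t+\omega_0R^2+G^2\sum_{t\ge1}\omega_t\alpha_t^2=E,$$
such that the payoff of every chain is at most its *cost*
$$\omega_{t_0}D_0^2+\sum_ty_t\cdot(\text{load at time }t).$$
This property persists when the $\omega_t$ increase. So we may assume that they are positive, that $\omega_0=E/R^2$, and that $G^2\sum_{t\ge1}\omega_t\alpha_t^2\le2E$. We still have $\sum_ty_t\le E$.

Let $V_t^{-2}$ be the infimum of $\text{cost}/D_r^2$ over chains with $t_r=t$, counted without their terminal piece. It is finite, because $(t-1,t,\alpha_t)$ is always a link. It is positive, because $D_r\le K^ND_0$. Chains without links show that $V_0^2=R^2/E$ and, if $G>0$, that $V_t^{-2}\le\omega_t$. Appending a link or a terminal piece gives
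$$\frac{\alpha_j^2}{\tau^2V_j^2}\le\frac1{V_i^2}+\tau^{-\chi}\sum_{i\le t<j}y_t\qquad\text{for every link }(i,j,\tau),\tag{17}$$
$$\frac1{8\tau}\le\frac1{V_i^2}+\tau^{-\chi}E\qquad\text{for every positive }\tau\ge s(i,N+1).\tag{18}$$

*Step 2: bounds on the steps.* For a link provided by Lemma 5, inequality (17) yields
$$\sum_{i\le t<j}y_t\ge c\,\alpha_j^\chi V_j^{-2}=c\,m_j^{p\chi}.$$
There are at most $k$ such links and their intervals are disjoint. Hence Hölder's inequality gives $\Omega^p\le Ck^{\bar\gamma}E^{1-q/2}$.

Let $l$ be the highest level and $i$ the first index of that level. Put $v=2^l$ and $W=Ev^2$. Since $v>V_0/2$, we have $W\ge R^2/4$. All indices after $i$ are ordinary, and $\alpha_t^{1/p}=m_tV_t^{(2-q)/p}$. Summing a geometric series over the levels, we get
$$\Big(\sum_{t>i}\alpha_t^{1/p}\Big)^p\le C\Omega^pv^{2-q}\le Ck^{\bar\gamma}W^{1-q/2}.\tag{19}$$
If $G>0$, then $1\le\omega_tV_t^2\le4v^2\omega_t$, and so
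$$\sum_{t>i}\alpha_t^2\le8W/G^2.\tag{20}$$

*Step 3: conclusion.* Put $s=\sum_{t>i}\alpha_t$. If $s\le v^2/16$, then (18) with $\tau=v^2/16$ gives $E\ge c\,(W/E)^{\chi-1}$. Hence $E\ge cW^{q/2}\ge cR^q$, which implies the claim because $GR\le H_0R^q$.

Otherwise $s>W/(16E)$. The left side of (19) is at least $s$, so $E\ge cW^{q/2}k^{-\bar\gamma}$. If $G>0$, we also use Hölder's inequality in the form
$$s^{2p-1}\le\Big(\sum_{t>i}\alpha_t^{1/p}\Big)^p\Big(\sum_{t>i}\alpha_t^2\Big)^{p-1}.$$
With (19) and (20), it gives $E^{2p-1}\ge c\,W^{\bar\gamma}G^{2p-2}k^{-\bar\gamma}$. Since $W\ge R^2/4$, both bounds follow. ∎

## 5 Optimal rates and error accumulation

We can now match the upper and lower bounds.

**Theorem 4.** *Let $\varepsilon>0$. There are $c,C>0$, depending only on $q$ and $\varepsilon$, such that for all $k\ge2$, $R>0$ and $\delta\ge0$:*

1. *if $1<q<2$ and $L\ge0$, then $ck^{-\varepsilon}\Phi_k\le\mathcal E_k\le Ck^\varepsilon\Phi_k$;*
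2. *if $0\le q\le1$ and $L>0$, then $ck^{-\varepsilon}\Psi_k\le\mathcal E_k\le Ck^\varepsilon\Psi_k$.*

*The lower bounds already hold for $h=0$.*

*Proof.* The upper bounds are Theorems 1 and 2. Theorem A and the monotonicity of $\mathcal E_k$ give $\mathcal E_k\ge cLR^2k^{-\sigma-\varepsilon}$. This covers $\lambda=0$ in (4) and the first term of (3).

1. For each fixed $\lambda\in(0,1]$, Example 1 and Theorem 3 with $G=0$ bound $\mathcal E_k$ from below by the corresponding term of (4), times $c_\lambda k^{-\varepsilon/2}$. It remains to make the constant uniform in $\lambda$.

If $L\delta=0$, the maximum in (4) is attained at an endpoint. Otherwise write $\delta R^q=LR^2k^\zeta$, so that the term equals $LR^2k^{\lambda\zeta-\gamma(q_\lambda)}$. Let $C_q$ be a Lipschitz constant of $\lambda\mapsto\gamma(q_\lambda)$. If $|\zeta|\ge C_q$, the maximum is again attained at an endpoint. If $|\zeta|<C_q$, a fixed finite grid of values of $\lambda$ attains it up to a factor $k^{\varepsilon/2}$. In all cases only finitely many constants $c_\lambda$ are needed.

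2. For the third term of (3), take the classical example
$$F(x)=\tfrac M4\max\{0,x^{(1)},\dots,x^{(k+1)}\},$$
with all coordinates of $x_0$ equal to $R/\sqrt{k+1}$. It is admissible by Example 2. If the oracle returns multiples of coordinate vectors, one coordinate never changes, so the error is $MR/(4\sqrt{k+1})$.

The middle term can be the largest only if $M=LRk^{-\zeta}$ with $0\le\zeta\le\sigma$. In that case apply Theorem 3 with degree $1+\nu$, $p>\sigma$, $H=L^\nu M^{1-\nu}/8$ and $G=M/8$, as allowed by Example 2. We obtain
$$\mathcal E_k\ge c\,LR^2\,k^{-\frac{\zeta(2p-1-\nu)+p-(1-\nu)/2}{2p-1}}.$$
As $\nu\uparrow1$ and $p\downarrow\sigma$, the exponent converges to that of the middle term, uniformly in $\zeta\in[0,\sigma]$. Fix $\nu$ and $p$ for which the difference is at most $\varepsilon$. ∎

To compare with (2), call a pair $(\gamma_0,\gamma_1)$ *attainable* if, for every $\varepsilon>0$,
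$$\mathcal E_k\le Ck^\varepsilon\Big(\frac{LR^2}{k^{\gamma_0}}+\frac{\delta R^q}{k^{\gamma_1}}\Big)\qquad\text{for all }k\ge2\text{ and }L,\delta,R>0.$$
A negative $\gamma_1$ means that errors accumulate.

**Corollary 1.**

1. *For $1<q<2$, the pair is attainable if and only if $(1-\lambda)\gamma_0+\lambda\gamma_1\le\gamma(q_\lambda)$ for all $\lambda\in[0,1]$.*
2. *For $0\le q\le1$ and $\gamma_0\ge1$, it is attainable if and only if*
$$\gamma_0\le\sigma\qquad\text{and}\qquad\gamma_1\le\frac{(2-q)(\sigma-\gamma_0)}{2(\sigma-1)}-(1-q)\gamma_0.$$
3. *For $\gamma_0=\sigma$, the largest attainable $\gamma_1$ is $\sigma(q-1)$ if $q\le1$, and $(\sigma+1)q/2-1$ if $q>1$.*

*Proof.* Each term in (3) and (4) has the form $(LR^2)^{1-\lambda}(\delta R^q)^\lambda k^{-\theta}$ with $\lambda\in[0,1]$. Such a term obeys the required bound if $(1-\lambda)\gamma_0+\lambda\gamma_1\le\theta$, by the arithmetic-geometric mean inequality. Choosing $\delta$ so that $LR^2k^{-\gamma_0}=\delta R^qk^{-\gamma_1}$ shows that this condition is also necessary. With Theorem 4, this proves the first statement.

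For $q\le1$, put $\tilde\gamma=((1-q)\gamma_0+\gamma_1)/(2-q)$. The three terms of (3) give the conditions
$$\gamma_0\le\sigma,\qquad\gamma_0+(2\sigma-2)\tilde\gamma\le\sigma,\qquad\tilde\gamma\le1/2.$$
For $\gamma_0\ge1$ the second implies the third, which proves the second statement. The last statement follows from the first two, because by Lemma 1 the line $q\mapsto(\sigma+1)q/2-1$ lies below $\gamma$ and is tangent to it at $q=2$. ∎

**Remark 2.** For $q=0$, the rate $LR^2/k^p$ with $1\le p\le\sigma$ comes with the error term $k^r\delta$, where
$$r=\frac\sigma{\sigma-1}(p-1)\approx4.68\,(p-1).$$
By Remark 1, the same holds for the oracle of [5]. With momentum the exponent is only $p-1$. For general $q$, the silver rate forces polynomial error accumulation exactly when $q<1$, whereas the bound (2) for the fast method is free of accumulation from $q=2/3$ on. At $q=1$, the best $\gamma_1$ compatible with the silver rate jumps from $0$ to $(\sigma-1)/2\approx0.136$.

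**Remark 3.** For $1<q<2$, the optimal exponent is $\sigma$ when $\delta=0$ and $\gamma(q)$ when $L=0$. These two rates cannot in general be added. For $1<q<2/\sigma$ we have $\gamma(q)\ge q/2>(\sigma+1)q/2-1$, so the pair $(\sigma,\gamma(q))$ is not attainable. For suitable $\delta$ and $L$, the intermediate degrees of Example 1 are then polynomially harder for I-PGM than both extreme cases.

**Remark 4.** The lower bounds do not cover averaged outputs, stepsizes that are adaptive, random or negative, or a fixed dimension. The upper bounds use (7) outside $\operatorname{dom}h$, in the first part of Lemma 2. We have not determined the factors hidden in $k^{\pm\varepsilon}$.
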